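# Reductions Between Privacy Games Are Decidable for One Model and Undecidable for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference risks in machine learning are defined by games, and relations between games are proved by hand, one pair at a time. We show that this work can be automated for a language of games in which the challenger treats data as opaque and releases one trained model. The language expresses membership, attribute and property inference, reconstruction, differential privacy distinguishability, and adaptive poisoning. We prove three results.

1. For any two such games, an algorithm outputs either a black-box reduction with constant loss, or a training pipeline on which the first game has exponentially small advantage and the second has constant advantage.
2. It is also decidable whether one constant serves all dataset sizes.
3. If games may release two models, reducibility is undecidable and has no sound and complete proof system.

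We also determine when a single membership game can stand in for all others.

## I. Introduction

Salem et al. [1] organized the inference risks of machine learning as games between a challenger and an adversary. They related five of these games by reductions and separations, building on [2], [3], [4]. Later work added further games and further relations [5], [6], [7]. Each relation has its own proof, and a small change to what the adversary knows or chooses can invalidate it.

Salem et al. propose mechanizing such proofs, and they ask whether some game is canonical. Both topics lead to questions about all games at once. Does every true implication have a black-box proof? Does every false one have a clear counterexample? Can a machine find whichever exists? Enumeration does not answer these questions, because an implication quantifies over all data domains, distributions and training algorithms.

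The answers depend on how many models the game releases.

- **One model.** Reducibility is equivalent to a finite linear test. A solution is a black-box reduction, and a dual solution is a training algorithm that separates the games (Theorem 1). The test extends to datasets of unbounded size (Theorem 2).
- **Two models.** Reducibility encodes the unsolvability of Diophantine equations (Theorem 3). Games with two models arise in the study of unlearning [8].
- **Canonical games.** For a fixed distribution, membership games form an infinite strict hierarchy. In contrast, chosen-challenge membership advantage $\eta$ under *every* distribution protects against adversaries who know or poison up to order $\log(1/\eta)$ records. This order is sharp (Section V).

**Scope.** Like [1], we study relations that hold for every training algorithm. The challenger may sample, copy, hide and reveal data, but may not branch on its contents. Section VI lists what this excludes.

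**Summary of contributions.** To our knowledge, these are the first completeness, decidability and undecidability theorems for reductions between privacy games.

## II. Anatomy of a Game

### A. Pipelines

Games refer to distribution symbols $D_1,\dots,D_r$, finitely many public constants, and a training symbol $T$. A *pipeline* interprets these symbols. It consists of:

- a countable set $Z$ of *values*;
- a distribution on $Z$ for each $D_j$, and a value for each constant;
- a randomized map $T$ from datasets to a countable set of models.

A *record* is a tuple of values of a fixed length, and a *dataset* is a finite multiset of records. We write $\mu=\max_{j,z}D_j(z)$ for the chance of guessing a sample blindly. Adversaries are stateful and unbounded, and they know the pipeline.

### B. Instructions

A *game* is a finite tree. At each internal node the challenger does one of the following.

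1. Move secretly to a random child, with given positive rational probabilities.
2. Let the adversary select a child.
3. Announce a fixed string.
4. Secretly sample a new variable from some $D_j$.
5. Reveal a sampled variable that has not yet been revealed, together with its index $j$.
6. Request the value of a new variable from the adversary.
7. Run $T$ on a dataset built from variables and constants, and release the model.

A *one-model game* trains exactly once on each path. We assume that its requests precede training, since later ones have no effect. A *two-model game* trains twice on each path, with independent coins.

The *weight* $w_\ell$ of a leaf $\ell$ is the product of the probabilities on its path. Its *view* is the sequence of messages exchanged on that path, with values and models erased. The places in a view where values are revealed or requested are its *slots*. Sampled variables that are never revealed are *hidden*. In a one-model game, $S_\ell$ denotes the dataset on the path to $\ell$.

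### C. Measuring Adversary Success

**Decision games.** Each leaf carries a bit $b_\ell\in\{\pm1\}$, which the adversary tries to guess. The advantage is $2\Pr[\text{correct}]-1$. We require *fairness*: $\sum w_\ell b_\ell=0$ over the leaves of each view. Equivalently, no adversary has an advantage when $T$ ignores its input.

**Search games.** Each leaf designates one hidden variable as the *target*. The advantage is the probability of outputting its value. This is at most $\mu$ when $T$ ignores its input, so subtracting a blind-guessing baseline would change nothing below.

We write $\mathsf{Adv}_G(\mathcal A)$ for the advantage of $\mathcal A$, and $\mathsf{Adv}_G$ for its supremum over adversaries.

### D. Datasets of Unbounded Size

A *template* is a tuple of distribution symbols. It generates a record by sampling the fields independently. Fix two distinct templates $\pi_+$ and $\pi_-$.

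From a one-model *core* game $G$ we obtain a *family* $G[n]$ by adding $n$ background records to the dataset, in one of four modes.

| Mode | Background records | Rank |
|---|---|---|
| Hidden | Sampled from $\pi_+$ and never revealed | 0 |
| Secret | Sampled from $\pi_b$ and never revealed | 0 |
| Known | Sampled from $\pi_+$ and revealed at the start | 1 |
| Chosen | Requested at the start | 2 |

Secret mode applies to decision games whose bit $b$ is fixed before training. The five risks studied in [1] have the following forms.

| Risk | Core | Mode |
|---|---|---|
| Membership inference (MI) | Sample $z_+,z_-$; reveal $z_+$; train on $z_b$ | Hidden |
| DP distinguishability | Request $z_+,z_-$; train on $z_b$ | Chosen |
| Property inference | Train on a record from $\pi_b$ | Secret |
| Reconstruction | Sample $z$; train on $z$; target $z$ | Known or chosen |
| Attribute inference | Sample $(v,a)$; reveal $v$; train on $(v,a)$; target $a$ | Hidden |

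Chosen challenges, groups, repeated canaries, partial knowledge and targeted poisoning are all expressed by changing the core.

## III. Symbolic Formalization

Let $G_1$ and $G_2$ be one-model games. We describe how a player of $G_1$ can use an adversary for $G_2$. Fix a view $\tau$ of $G_2$ that reveals $k$ values.

**Terms.** For each $D_j$, take infinitely many *atoms* of sort $j$. Atoms stand for independent samples. Reserve atoms $y_1,\dots,y_k$ for the values revealed in $\tau$. When we examine a leaf of a search game, we also reserve an atom $g$ for its target.

For each request in $\tau$, introduce a function symbol whose arguments are the values revealed before that request. It stands for the adversary's reply. A *term* is an atom, a constant, or a function symbol applied to atoms of the right sorts. An atom *occurs* in a term if it is that term or one of its arguments.

**Patterns.** Declare some of the reserved atoms to be *named*. A *pattern* is a dataset of terms, taken up to sort-preserving permutations of the unnamed atoms. It is *complete* if every named atom occurs in it. Each leaf with view $\tau$ gives a pattern $S_\ell$. If $G_2$ is a decision game, form the formal linear combination

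$$L_\tau=\sum_{\ell\text{ with view }\tau}w_\ell b_\ell\,S_\ell .$$

**Scripts.** A *script* for a view $\sigma$ of $G_1$ assigns a term to each slot of $\sigma$. A requested slot may receive any term. A revealed slot must receive an atom of the right sort that occurs in no earlier slot.

**Hops.** Suppose $G_1$ is a decision game. Substitute a script into each leaf with view $\sigma$, and give the hidden variables distinct new unnamed atoms. The resulting combination $h=\sum w_\ell b_\ell S_\ell$ is a *hop*.

If $G_1$ is a search game, we use only scripts in which $g$ does not occur. At a leaf whose target has the sort of $g$, we make the same substitution, except that the target becomes $g$. We call the resulting pattern *reachable*.

There are finitely many scripts up to renaming, so the hops and the reachable patterns can be listed.

**Example.** Suppose $G_2$ reveals two records and asks which one was used for training. Then $L_\tau=\frac12(\{y_1\}-\{y_2\})$. The MI core has hops $h_i=\frac12(\{y_i\}-\{*\})$, where $*$ is unnamed. The identity $L_\tau=h_1-h_2$ is the usual two-step hybrid argument.

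## IV. Relations and Proofs

### A. Reductions

**Definition 1.** We write $G_1\preceq G_2$ if there are a constant $c>0$ and a function $\varepsilon$, with $\varepsilon(\mu)\to0$ as $\mu\to0$, such that every pipeline satisfies

$$\mathsf{Adv}_{G_1}\ge c\,\mathsf{Adv}_{G_2}-\varepsilon(\mu).$$

As in [1], this means that security against $G_1$ implies security against $G_2$. We insist that $c$ be independent of the pipeline. The term $\varepsilon$ accounts for lucky guesses in search games.

The proofs for this section are in the Appendix.

### B. One Model

The pair $(G_1,G_2)$ *passes the test* if it meets the applicable condition below.

- **(T1) $G_2$ is a decision game.** For every view $\tau$, with $y_1,\dots,y_k$ named, $L_\tau$ is a linear combination of hops. A search game $G_1$ has no hops, so in that case we require $L_\tau=0$.
- **(T2) $G_2$ is a search game and $G_1$ is a decision game.** For every leaf $\ell$ of $G_2$ and every $J\subseteq[k]$, name $g$ and $y_J=(y_i)_{i\in J}$. There must be rationals $c_h$ such that $\sum_hc_hh-S_\ell$ has a nonnegative coefficient on every complete pattern.
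- **(T3) Both are search games.** For every leaf $\ell$ of $G_2$, with $g,y_1,\dots,y_k$ named, either $g$ does not occur in $S_\ell$ or $S_\ell$ is reachable.

Each condition is decidable by linear programming or enumeration.

**Theorem 1 (Reduction or separation).** *Let $G_1,G_2$ be one-model games.*

*(a) If they pass the test, one can compute an oracle algorithm $\mathcal B$ and constants $c>0$, $C$ and $k$ such that, for every pipeline, adversary $\mathcal A$ and integer parameter $K\ge1$,*

$$\mathsf{Adv}_{G_1}(\mathcal B^{\mathcal A})\ge c\,\mathsf{Adv}_{G_2}(\mathcal A)-C\left(1/K+K^k\mu\right).$$

*The algorithm samples from the $D_j$, runs $\mathcal A$ at most $CK^k$ times, and makes no calls of its own to $T$. If $G_2$ is a decision game, the error term is absent and $K=1$ suffices.*

*(b) If they fail the test, one can compute $c>0$ and, for every large even $\lambda$, a pipeline with*

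$$\mu=2^{-\lambda},\qquad \mathsf{Adv}_{G_1}=O(2^{-\lambda/2}),\qquad \mathsf{Adv}_{G_2}\ge c .$$

*Both training and the attack on $G_2$ take expected time polynomial in $\lambda$.*

*Hence $G_1\preceq G_2$ if and only if the pair passes the test.*

For the last assertion, take $K=\lceil\mu^{-1/(k+1)}\rceil$ in (a).

The theorem leaves no intermediate case. Suppose some argument, possibly non-black-box and arbitrarily lossy, shows that vanishing advantage in $G_1$ forces vanishing advantage in $G_2$ as $\mu\to0$. Then (b) is impossible, so a black-box reduction with linear loss exists.

Condition (T1) also explains why the reductions in [1] from reconstruction and attribute inference to MI lose a domain-size factor. No search game reduces with constant loss to a nontrivial decision game.

### C. All Dataset Sizes

A reduction between families is *uniform* if the same $c$ and $\varepsilon$ work for all $n\ge0$. To start at a larger size, move some background records into the core.

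**Theorem 2 (Uniformity is decidable).** *Suppose every core dataset has at most $m$ records. Then $G_1[n]\preceq G_2[n]$ uniformly if and only if both conditions hold:*

1. *The pairs $(G_1[n],G_2[n])$ pass the test for $n=0,\dots,m+1$.*
2. *If the second family has secret mode, so does the first.*

The second condition generalizes the separation between differential privacy and property inference in [1].

### D. Two Models

**Theorem 3 (Undecidability).** *There is a fixed two-model decision game $G_2$ with the following property. From any integer polynomial $P$, one can compute a two-model decision game $G_P$ such that*

$$G_P\preceq G_2\iff P\text{ has no root in positive integers}.$$

*Consequently, the valid reductions between two-model games are not recursively enumerable. No sound proof system with mechanically checkable proofs derives all of them.*

Every dataset in these games has just two records.

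## V. Case Study: Is There a Canonical Game?

### A. A Fixed Distribution

Call a one-model decision game *passive* if it uses one distribution and one-field records, makes no requests, and always trains on exactly $n$ distinct sampled variables. Associate with each view the polynomial

$$\sum_\ell w_\ell b_\ell\prod_{i:\,y_i\in S_\ell}Y_i=\sum_Jc_J\prod_{i\in J}(Y_i-1).$$

The *spectrum* of the game is the set of sizes $|J|$ for which $c_J\ne0$ in some view.

**Proposition 4.** *For passive games with the same $n$, $G_1\preceq G_2$ if and only if the spectrum of $G_1$ contains that of $G_2$.*

*Proof.* A pattern is determined by the named atoms it contains, so patterns correspond to multilinear monomials. A hop arises from a polynomial of $G_1$ by setting some variables to 1 and renaming the others injectively. Every hop therefore lies in the span of the products $\prod_{i\in J}(Y_i-1)$ with $|J|$ in the spectrum of $G_1$.

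Conversely, suppose $c_J\neq0$. For each $I\subseteq J$, set the variables outside $I$ to 1, and add the results with signs $(-1)^{|J|-|I|}$. This isolates $c_J\prod_{i\in J}(Y_i-1)$, whose variables can be renamed freely. Now apply (T1). ∎

MI with $j$ known training records has polynomial $\frac12Y_1\cdots Y_j(Y_{j+1}-1)$ and spectrum $\{1,\dots,j+1\}$. Each additional known record thus gives a strictly stronger notion.

Membership inference for a group of $j+1$ independent records has the same spectrum. So does MI with $j$ revealed candidates that are each secretly included with probability $1/2$. These three games are equivalent.

No family with hidden background implies all the others. If its core has $m$ records, no pattern in its hops has more than $m$ records containing named atoms. It therefore fails to imply security against MI with $m$ known records.

### B. Every Distribution

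The hierarchy collapses, with a loss, if security is assumed under every distribution. Let $T$ train on $n$ records, and define

$$\eta=\sup_{D,z}\ \mathrm{TV}\bigl(T(D^{n-1}\cup\{z\}),\,T(D^n)\bigr),$$

where $D$ ranges over all distributions on records. This is the largest advantage in the chosen-challenge membership game of Chang and Shokri [9].

**Theorem 5.** *Every one-model game with $m\geq1$ core records and $n-m$ background records in hidden mode has advantage at most $e^{18m}\sqrt\eta$, plus $\mu$ for a search game.*

*Conversely, for $m\le n/2$ there is a $T$ with $\eta\le e^{-(m-1)/2}$ for which $m$ poisoned records expose the whole dataset.*

*Proof.* Fix a test $\psi$ on models with $|\psi|\le1$. Let $u(\nu_1,\dots,\nu_n)$ be the integral of $\mathbb E\,\psi(T(z_1,\dots,z_n))$ against the product of the measures $\nu_i$. This is a symmetric multilinear form bounded by $\prod\|\nu_i\|_1$. Below, exponents denote repeated arguments.

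For distributions $D$ and $\nu$, put

$$D_t=D+\tfrac tn(\nu-D),\qquad F(t)=u(\nu-D,\,D_t^{\,n-1}).$$

The polynomial $F$ satisfies $|F(t)|\le2e^{2|t|}$ for all complex $t$. For $t\in[0,m]$, the measure $D_t$ is a distribution. Writing $\nu-D=(\nu-D_t)-(D-D_t)$ gives $|F(t)|\le4\eta$ there.

Substitute $t=m/2+(m/4)(\zeta+1/\zeta)$, and apply Hadamard's three-circle theorem at radii 1, 7 and 49. The first circle maps onto $[0,m]$. The image of the second encloses the disk $|t|\le m$. The image of the third lies in $|t|\le13m$. Hence

$$|F(t)|\le M:=3e^{13m}\sqrt\eta\qquad\text{for }|t|\le m.$$

Cauchy's estimate gives $|F^{(j-1)}(0)|\le M$ for $1\le j\le m$. Moreover,

$$F^{(j-1)}(0)=\frac{n(n-1)\cdots(n-j+1)}{n^j}\,u\bigl((\nu-D)^j,D^{n-j}\bigr),$$

and the fraction is at least $j!/j^j\ge e^{-j}$. Expanding $\nu=D+(\nu-D)$ yields

$$|u(\nu^m,D^{n-m})-u(D^n)|\le(2e)^mM .$$

Define the symmetric multilinear form

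$$v(\nu_1,\dots,\nu_m)=u(\nu_1,\dots,\nu_m,D^{n-m})-u(D^n)\prod_i\textstyle\int d\nu_i .$$

For any records $x_1,\dots,x_m$, polarization gives

$$v(\delta_{x_1},\dots,\delta_{x_m})=\frac1{m!}\sum_{I\subseteq[m]}(-1)^{m-|I|}\,v\Bigl(\bigl(\textstyle\sum_{i\in I}\delta_{x_i}\bigr)^m\Bigr).$$

Its absolute value is at most $2^m(m^m/m!)(2e)^mM\le e^{18m}\sqrt\eta$. Thus, whatever the core contains, the law of the model is within this $L_1$ distance of the fixed law $T(D^n)$. Against a fixed law the advantage is 0 in a decision game and at most $\mu$ in a search game. This proves the first claim.

For the converse, fix $m$ distinct trigger records. Let $T$ publish its input if each trigger appears exactly once, and output $\bot$ otherwise.

Among $n'$ independent samples, $j\le n'/2$ specified records each appear exactly once with probability at most $(1-j/n')^{n'-j}\le e^{-j/2}$. Indeed, the multinomial probability is maximized when each of them has mass $1/n'$. A chosen challenge supplies at most one trigger, so $\eta\le e^{-(m-1)/2}$. Under any distribution that avoids the triggers, an adversary who inserts all of them receives the dataset. ∎

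## VI. Discussion

**Using the test.** The author of a new one-model game can compare it with existing games by running the test. The output is a reduction or a counterexample, and either has a finite certificate that can be checked independently. The number of scripts grows exponentially with the number of slots, so the procedure is best suited to small cores.

**Limits of the language.** We do not cover bounded-query oracles, tests on data values, or search goals with several simultaneous targets. We also exclude revealed samples whose source distribution is concealed, as in the mixture game studied in [1]. The sampled fields of a record are independent, so our search version of attribute inference does not model imputation from correlated attributes. Black-box access with unlimited queries is covered when both games grant it, by identifying a model with its behavior.

**Limits of the conclusions.** The constants depend on the games. A separation gives constant advantage, which need not be close to 1. The separating pipelines are artificial, so further relations may hold for particular learners. Theorem 3 concerns two-model games as a class and leaves room for decidable subclasses.

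## VII. Related Work

**Relations between risks.** The closest work is Salem et al. [1], from which we take the games and the notion of reduction. Yeom et al. [2], Balle et al. [3], Kulynych et al. [5], Liu et al. [6], and Levi and Dagan [7] relate particular risks. Desfontaines et al. [10] distinguish passive from active partial knowledge, and Tramèr et al. [11] show that poisoning amplifies leakage. Blanc et al. [12] prove equivalences between privacy notions in which the algorithm may be replaced. We keep it fixed.

**Completeness and automation.** Blackwell's theorem [13] and its counterpart in quantitative information flow [14] compare two channels over all decision problems. We compare two interactive problems over all channels. Algebraic procedures decide security in the generic group model [15] and in Linicrypt [16]. Barthe et al. [17] study deciding whether a given program is differentially private.

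**Techniques.** Building a counterexample from formal terms follows Herbrand models and the canonical databases of Chandra and Merlin [18]. Our inclusion–exclusion step is a symbolic Hoeffding decomposition [19]. The rewinding argument is in the spirit of the forking lemma [20]. Encoding integers by kernels in order to apply Matiyasevich's theorem [21] follows Hatami and Norine [22].

## Appendix: Deferred Proofs

### A. Proof of Theorem 1(a)

Fix a pipeline and the coins of $\mathcal A$. The bounds below can then be averaged over these coins.

Feeding $\mathcal A$ the messages of a view $\tau$ interprets each function symbol. It also defines a final answer $\alpha_\tau(y,\theta)$, where $\theta$ is the model. If $\mathcal A$ selects a child inconsistent with $\tau$, the remaining functions return a default value. In that case $\alpha_\tau$ is 0 in a decision game and $\bot$ in a search game.

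A *test function* $\psi$ maps the model and the values of the named atoms to $[-1,1]$, possibly using its own coins. For a pattern $p$, sample all its atoms and all named atoms independently, evaluate the terms, and train on the result. Let $\langle\psi,p\rangle$ be the expectation of $\psi$, and extend this linearly.

The challenger's branching does not depend on values. Summing over leaves therefore gives, for decision and search games respectively,

$$\mathsf{Adv}_{G_2}(\mathcal A)=\sum_\tau\langle\alpha_\tau,L_\tau\rangle,\qquad 
\mathsf{Adv}_{G_2}(\mathcal A)=\sum_\ell w_\ell\,\langle\mathbf 1[\alpha_{\tau(\ell)}=g],S_\ell\rangle. \tag{1}$$

**Lemma 6.** *For every hop $h$ and test function $\psi$, an adversary with oracle access to $\mathcal A$ achieves advantage $\langle\psi,h\rangle$ in $G_1$.*

*Proof.* The adversary follows the script of $h$ and selects children as its view $\sigma$ prescribes.

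At a request, it samples the atoms of the assigned term that have no value yet, and evaluates the term using $\mathcal A$. At a revealed slot, it binds the assigned atom to the received value. That atom has no value yet, by the definition of a script. At the end it samples any remaining named atoms and outputs a sign with mean $\psi$.

If play departs from $\sigma$, it guesses uniformly, which contributes zero. At a leaf with view $\sigma$, the atoms and hidden variables are independent samples. That leaf contributes $w_\ell b_\ell\langle\psi,S_\ell\rangle$. ∎

We can also realize a linear combination $\sum_i c_i\langle\psi_i,h_i\rangle$, divided by $\sum_i|c_i|$. To do so, choose $i$ with probability proportional to $|c_i|$ and use the test function $\operatorname{sign}(c_i)\psi_i$. If all coefficients vanish, guess at random.

**Case (T1).** Substitute the expressions for the $L_\tau$ into (1) and apply this mixture. If $G_1$ is a search game, then $\mathsf{Adv}_{G_2}=0$ and there is nothing to prove.

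**Case (T2).** Fix a leaf $\ell$ with view $\tau$. For each $I\subseteq[k]$, evaluate $\alpha_\tau$ a total of $K^{k-|I|}$ times, keeping $\theta$ and $y_I$ fixed and resampling the other $y_i$ each time. Let $\Lambda_I$ be the set of answers. Define

$$\psi_J=\mathbf 1\bigl[g\in\Lambda_J\text{ and }g\notin\Lambda_{J\setminus\{i\}}\text{ for all }i\in J\bigr].$$

This test function uses only $\theta$, $y_J$ and $g$. If $\mathcal A$ succeeds, then $g\in\Lambda_{[k]}$. Any inclusion-minimal $J$ with $g\in\Lambda_J$ then has $\psi_J=1$. Hence

$$\langle\mathbf 1[\alpha_\tau=g],S_\ell\rangle\le\sum_J\langle\psi_J,S_\ell\rangle. \tag{2}$$

Next we bound $\langle\psi_J,p\rangle$ for an incomplete pattern $p$.

- If $g$ does not occur in $p$, it is independent of $\Lambda_J$. So $\langle\psi_J,p\rangle\le K^k\mu$.
- If some $y_i$ with $i\in J$ does not occur in $p$, it is independent of $(\theta,y_{J\setminus\{i\}},g)$. Condition on these. Let $q$ be the probability that one evaluation for $J\setminus\{i\}$ returns $g$. Averaging over $y_i$, one evaluation for $J$ also returns $g$ with probability $q$. The two lists are conditionally independent. With $R=K^{k-|J|}$, the conditional expectation of $\psi_J$ is at most $Rq(1-q)^{RK}\le1/K$.

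Since $\psi_J\ge0$, condition (T2) now gives

$$\langle\psi_J,S_\ell\rangle\le\sum_hc_h\langle\psi_J,h\rangle+O(1/K+K^k\mu).$$

Insert this into (2) and (1), and apply the mixture. The constant $k$ in the theorem is the maximum over views.

**Case (T3).** A leaf of $G_2$ whose target does not occur in its dataset contributes at most $\mu$ to (1). Choose one of the remaining leaves $\ell$ uniformly. Play a script that reaches $S_\ell$, as in Lemma 6, and output $\alpha_{\tau(\ell)}$. The value of $g$ is never needed.

If the script reaches the pattern at the leaf $\ell'$ of $G_1$, this succeeds with probability at least $w_{\ell'}\langle\mathbf 1[\alpha_{\tau(\ell)}=g],S_\ell\rangle$. Comparison with (1) finishes the proof. ∎

### B. Proof of Theorem 1(b)

Fix the view or leaf at which the test fails. Put $N=2^\lambda$. Take $N$ atoms of each sort, indexed by $\{0,1\}^\lambda$. Let $Z$ be the set of terms over these atoms, let $D_j$ be uniform on the atoms of sort $j$, and let constants denote themselves.

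The attack on $G_2$ follows the failing view and answers each request with the corresponding formal term.

A *naming* $a$ assigns distinct atoms of the right sorts to some of the reserved names. Write $[S]_a$ for the pattern of a dataset $S$ under this naming, with all other atoms unnamed.

Consider a deterministic adversary for $G_1$ and a view $\sigma$. Let $x$ be the slot values obtained by feeding it that view with independent revealed values. Requests precede training, so $x$ does not depend on the model.

Each term contains boundedly many atoms. Therefore, with probability $1-O(1/N)$, both of the following hold:

- $x$ is a script;
- the hidden values are *fresh*, meaning distinct from each other and from the atoms occurring in $x$.

In that event, if $G_1$ is a decision game and $a$ uses only atoms occurring in $x$, then

$$\sum_{\ell\text{ with view }\sigma}w_\ell b_\ell\,[S_\ell]_a\quad\text{is a hop.} \tag{3}$$

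As in (1), the adversary's advantage in a decision game is at most

$$\sum_\sigma\mathbb E_x\Bigl\|\sum_{\ell\text{ with view }\sigma}w_\ell b_\ell\,\mathbb E_{\rm hidden}\,T(S_\ell)\Bigr\|_1, \tag{4}$$

where $T(S)$ denotes the law of the model.

**Failure of (T1).** Linear algebra gives a finitely supported rational function $\varphi$ on patterns whose linear extension vanishes on all hops and has $\varphi(L_\tau)\ne0$. For a naming $a$ of $y_J$, define

$$\Phi_J(a,S)=\sum_{I\subseteq J}(-1)^{|J|-|I|}\varphi([S]_{a|_I}).$$

By Möbius inversion, these components sum over $J\subseteq[k]$ to $\varphi$. We can therefore fix $J$ such that

$$\gamma:=\sum_{\ell\text{ with view }\tau}w_\ell b_\ell\,\Phi_J(y_J,S_\ell)\ne0.$$

If an atom of $a$ does not occur in $S$, the terms of $\Phi_J(a,S)$ cancel in pairs. Since $\varphi$ has finite support, there is an integer $M\geq 1$, independent of $N$ and $S$, with $\sum_a|\Phi_J(a,S)|\le M$.

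Encode the namings by distinct nonzero binary strings of a common length $O(\lambda)$. Models are strings of that length. The characters $\chi_a(\theta)=(-1)^{a\cdot\theta}$ are orthonormal and have mean zero. Let $T(S)$ have density

$$1+\frac1M\sum_a\Phi_J(a,S)\chi_a(\theta)$$

with respect to the uniform law. The density lies in $[0,2]$, so rejection sampling is efficient.

The attack on $G_2$ outputs $\operatorname{sign}(\gamma)\chi_{y_J}(\theta)$ on the view $\tau$ and guesses uniformly elsewhere. Its advantage is at least $|\gamma|/M-O(1/N)$.

If $G_1$ is a search game, the density bound makes its advantage at most twice that against a uniform model. This is at most $2/N$.

If $G_1$ is a decision game, fix a script $x$. By fairness, the signed measure in (4) has density $M^{-1}\sum_a\kappa_a\chi_a$, where

$$\kappa_a=\sum_\ell w_\ell b_\ell\,\mathbb E_{\rm hidden}\Phi_J(a,S_\ell).$$

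There are $O(1)$ namings that use only atoms of $x$. For these, (3) gives $\kappa_a=O(1/N)$.

There are $O(N^j)$ namings with exactly $j\ge1$ atoms outside $x$. Such a naming contributes only if those atoms all appear among the hidden values, so $\kappa_a=O(N^{-j})$.

Thus $\sum_a\kappa_a^2=O(1/N)$. By orthonormality and Cauchy–Schwarz, (4) is $O(N^{-1/2})$.

**Failure of (T2).** Fix the failing leaf $\ell^*$ and set $J$, and let $p$ be its pattern. Farkas' lemma gives a rational $\varphi\ge0$, supported on finitely many complete patterns, that vanishes on hops and has $\varphi(p)>0$.

Let $a$ range over namings of $(y_J,g)$. Completeness gives a bound $\sum_a\varphi([S]_a)\le M$, independent of $N$ and $S$. Let $\oplus a$ be the XOR of the indices of the atoms in $a$, and let $U$ be uniform on $\{0,1\}^\lambda$. Define the probability law

$$T(S)=U+\frac1M\sum_a\varphi([S]_a)\,(\delta_{\oplus a}-U).$$

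The attack on $G_2$ XORs the model with the indices of $y_J$ and outputs the atom with the resulting index. It succeeds with probability at least $w_{\ell^*}\varphi(p)/M-O(1/N)$.

To bound (4), fix a script $x$ and condition on fresh hidden values, at a cost of $O(1/N)$. The leading $U$ cancels by fairness.

*Describe* a naming by stating which atom of $x$, or which hidden variable, fills each coordinate. There are $O(1)$ descriptions, and they cover all namings with nonzero coefficient. For a given leaf, $\varphi([S_\ell]_a)$ depends only on the description.

A description that uses only atoms of $x$ cancels across leaves by (3). For any other description, the XOR contains a hidden value, so its law is within $O(1/N)$ of $U$. Hence (4) is $O(1/N)$.

**Failure of (T3).** Let $p$ be the unreachable pattern, which contains $g$. Let $J$ index the $y_i$ that occur in $p$. Split each atom's index into halves, $\mathrm{hi}$ and $\mathrm{lo}$.

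On input $S$, let $T$ choose uniformly among the $O(1)$ namings $a$ of $(y_J,g)$ with $[S]_a=p$, and output

$$\Bigl(\mathrm{hi}(a_g),\ \mathrm{lo}(a_g)\oplus\bigoplus_{i\in J}\mathrm{lo}(a_i)\Bigr).$$

If there is no such naming, it outputs $\bot$. The attack on $G_2$ recovers its target whenever the intended naming is chosen, which happens with constant probability.

Now fix a leaf of $G_1$ and a script $x$. When the hidden values are fresh, the list of valid descriptions does not depend on them. At a cost of $O(1/N)$, we may therefore choose a description from this list first, and then sample the hidden values independently. An empty list gives a constant model. Otherwise there are three possibilities.

1. The target of $G_1$ does not fill coordinate $g$. Its high half is then independent of the model and of $x$.
2. The target fills coordinate $g$, and another coordinate is hidden. The target's low half is then independent of the model and of $x$.
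3. The target fills coordinate $g$, and all other coordinates are atoms of $x$. Then $p$ is reachable, contrary to assumption.

The success probability is therefore $O(N^{-1/2})$. ∎

### C. Proof of Theorem 2

**Necessity.** Condition 1 is necessary by Theorem 1. Suppose condition 2 fails. Make the $D_j$ uniform on large disjoint sets. Let $T$ output $+1$ with probability $j/(n+m)$ and $-1$ otherwise, where $j$ counts the records in the support of $\pi_+$.

Guessing this output has advantage at least $(n-m)/(n+m)$ in $G_2[n]$. In $G_1[n]$, once the background is fixed, the core changes the model's law by at most $m/(n+m)$ in total variation. The advantage there is at most $2m/(n+m)+\mu$. Letting $n\to\infty$ and $\mu\to0$ excludes a uniform reduction.

**Sufficiency.** Under condition 2, one of the following three cases applies.

*Neither mode is secret, and the first rank is at least the second.* For a background $B$, put $T_B(S)=T(S\cup B)$. The advantages in hidden, known and chosen mode are, in that order,

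$$\mathsf{Adv}_G(\mathbb E_BT_B)\ \le\ \mathbb E_B\,\mathsf{Adv}_G(T_B)\ \le\ \sup_B\mathsf{Adv}_G(T_B),$$

where the argument now denotes the training algorithm. Apply the reduction for $n=0$ to $\mathbb E_BT_B$ or to each $T_B$, according to the second mode. Its constants do not change.

*Both ranks are 0.* Every relevant pattern is a core pattern together with $n$ isolated records. These are records made of unnamed atoms that occur nowhere else.

Isolated records from one template are interchangeable. So two patterns with the same background template are equal exactly when their cores are equal. If the templates differ and $n>m$, the patterns are unequal, because one has at least $n$ isolated $\pi_+$ records and the other has at most $m$.

The test is therefore the same for every $n>m$. So are the leaf weights, the views and the constants in Appendix A. Condition 1 covers this common test and the finitely many smaller sizes.

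*The first rank is smaller than the second.* Call a record *marked* if it contains a function term or, when the first rank is 0, a named $y_i$. At $n=m+1$, every pattern of $G_2[n]$ has at least $m+1$ marked records. Every pattern produced by a script for $G_1[n]$ has at most $m$.

Passing (T1) therefore forces every $L_\tau$ to be zero. Passing (T2) or (T3) forces every target to be absent from its dataset. For (T2), take $J$ to index the $y_i$ occurring in that dataset, so that a pattern containing $g$ is complete.

Adding a known or chosen background maps patterns injectively and does not add the target. These properties thus hold for all $n$. Hence $\mathsf{Adv}_{G_2[n]}\le\mu$, which gives a uniform reduction. ∎

### D. Proof of Theorem 3

We use Matiyasevich's theorem [21] in this form: the set of integer polynomials with no root in positive integers is not recursively enumerable.

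**A quadratic system.** Let $P$ have $m$ variables and degree at most $d$. Define the polynomials

$$\tilde P(t)=(t_1\cdots t_m)^dP(1/t_1,\dots,1/t_m),\qquad Q(t)=(t_1\cdots t_m)^{d+3}.$$

Fix a circuit over $+,-,\times$ that computes both from $1,t_1,\dots,t_m$. Introduce a real unknown for each gate. Write $e$ for the unknown of the constant 1, $r$ for that of $\tilde P$, and $s$ for that of $Q$. Add real unknowns $t_i'$ and $s'$, and bounded symmetric kernels $W_i:Z^2\to\mathbb R$.

For a distribution $D$ on $Z$, impose the following homogeneous quadratic equations:

- $ue=vw$ for each gate $u=v\times w$, and $ue=ve\pm we$ for each gate $u=v\pm w$;
- $re=0$, $\;t_i^2+t_i'^2=e^2$, and $s^2+s'^2=e^2$;
- $\mathbb E_{z\sim D}\,W_i(x,z)W_i(z,y)=t_iW_i(x,y)$ for all $x,y$;
- $\mathbb E_{z,z'\sim D}\,W_i(z,z')^2=t_ie$.

Suppose $P(k_1,\dots,k_m)=0$. Take $D$ uniform on $[N]$, where $N$ is any multiple of $\prod k_i$. Set

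$$e=1,\qquad t_i=1/k_i,\qquad W_i(x,y)=\mathbf 1[x\equiv y\bmod k_i].$$

This extends to an exact solution with $s>0$.

**Lemma 7.** *If $P$ has no root in positive integers, there is a constant $C$, depending only on the system, with the following property. For every $D$, any assignment that satisfies all the equations within error $\delta$ has $s^2\le C\delta$.*

*Proof.* If $\delta\ge e^2$, then $s^2\le e^2+\delta\le2\delta$. Otherwise, rescale so that $e=1$ and $\delta<1$. Then $|t_i|\le\sqrt2$, and induction on the circuit gives

$$\tilde P(t)=O(\delta),\qquad s=Q(t)+O(\delta).$$

Put $\rho=|t_1\cdots t_m|$, so that $\rho=O(|t_i|)$ for each $i$. It suffices to prove $\rho^{d+3}=O(\delta)$. Suppose instead that $\delta<c\rho^{d+3}$ for a sufficiently small constant $c$.

Fix $i$. The last equation gives $t_i\ge-\delta$. Since $\delta<|t_i|$, we have $t_i>0$. Put $\beta=\delta/t_i^2\le1$.

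The kernel $W_i/t_i$ defines a self-adjoint Hilbert–Schmidt operator on $L^2(D)$. By the last two equations, its eigenvalues $\nu$ satisfy

$$\sum\nu^2(\nu-1)^2\le\beta^2,\qquad\Bigl|\sum\nu^2-1/t_i\Bigr|\le\beta .$$

Let $k_i$ count the eigenvalues above $1/2$. Then $k_i\le4\sum\nu^2=O(1/t_i)$. The remaining eigenvalues contribute at most $4\beta^2$ to $\sum\nu^2$.

For $\nu>1/2$ we have $|\nu^2-1|\le3\nu|\nu-1|$. By Cauchy–Schwarz, these deviations sum to at most $3\beta\sqrt{k_i}$. Combining the estimates gives

$$|1-k_it_i|=O(\delta t_i^{-3/2})=O(c\rho^d).$$

For small $c$, it follows that $k_i\ge1$, that $1/k_i\ge t_i/2$, and that $|t_i-1/k_i|=O(c\rho^d)$. Since $\tilde P$ is Lipschitz on bounded sets,

$$|\tilde P(1/k_1,\dots,1/k_m)|=O(c\rho^d).$$

But $P(k_1,\dots,k_m)$ is a nonzero integer, so the left side is at least $\prod k_i^{-d}\ge2^{-md}\rho^d$. This is a contradiction for small $c$. ∎

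**The games.** Give each unknown $R$ a public constant $c_R$, and add one more constant $c_0$. A scalar $R$ corresponds to the dataset containing two copies of the record $(c_R,c_R)$. A kernel entry $R(x,y)$ corresponds to $\{(c_R,x),(c_R,y)\}$. Let $S_0$ contain two copies of $(c_0,c_0)$. For the dataset $S_R$ of a scalar or kernel entry, define the signed measure

$$V_R=T(S_R)-T(S_0).$$

Move each equation to one side, and replace each monomial $RR'$ by $V_R\otimes V_{R'}$. Expanding gives at most 12 terms of the form $\pm T(S)\otimes T(S')$, with equally many of each sign.

In $G_P$, the adversary selects an equation and supplies $x$ and $y$. The challenger samples hidden $z,z'\sim D$, picks a term uniformly, and releases the two models of that term. The adversary must guess the term's sign.

This game is fair. For a given equation and given $x,y$, the optimal advantage is the $L_1$ norm of the resulting signed measure, divided by the number of terms.

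Let $G_2$ be the same game for the single equation $s\cdot s=0$. It does not depend on $P$, and $\mathsf{Adv}_{G_2}=\|V_s\|_1^2/4$.

**If $P$ has no root.** Given any pipeline, let $\psi$ be the sign function of $V_s$. Assign to each unknown the value $\int\psi\,dV_R$. The kernels are bounded, and they are symmetric because datasets are multisets.

Integrating against $\psi\otimes\psi$ shows that every equation holds within error $12\,\mathsf{Adv}_{G_P}$. Also $s=\|V_s\|_1$. Lemma 7 gives $\mathsf{Adv}_{G_2}\le3C\,\mathsf{Adv}_{G_P}$, so $G_P\preceq G_2$.

**If $P$ has a root.** Take the exact solution above, with $N$ arbitrarily large and the constants interpreted as distinct values. Fix a small $\xi>0$, independent of $N$. Let $T$ output a bit that equals 1 with probability $1/2+\xi R$ on $S_R$, and with probability $1/2$ on all other datasets.

Each $V_R$ is then $R$ times one fixed signed measure. So $\mathsf{Adv}_{G_P}=0$, while $\mathsf{Adv}_{G_2}=\xi^2s^2>0$ and $\mu=1/N\to0$. Hence $G_P\not\preceq G_2$. ∎
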